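# CoverCert: Near-Optimal Deterministic Certification of Graph Neural Networks against Arbitrary Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic certified defenses for graph neural networks (GNNs) divide a graph into subgraphs and take a vote. AGNNCert, the state of the art against arbitrary edge, node, and feature perturbations, offers two divisions. One keeps every edge but charges a manipulated node its full degree. The other charges a manipulated node once but breaks up almost all connected structure.

We develop CoverCert, a family of divisions whose first member recovers the node-centric theorem of AGNNCert. Its later members keep every $K$-hop neighborhood intact, while a manipulated node of any degree alters a total vote weight of only $n^{o(1)}$. This holds for fixed $K$ when the clean graph comes from a nowhere dense class, such as the planar graphs. The perturbed graph is unrestricted.

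Consider tasks defined by local patterns whose two classes are $R$ node manipulations apart. CoverCert certifies $R/n^{o(1)}$ manipulations, and no classifier tolerates $R/2$. Node-centric AGNNCert can be limited to $R^{1/k}$ for $k$-node patterns, even on forests. We also prove that the sparsity condition is necessary. Our results are asymptotic, and we report no experiments.

## 1 Introduction

GNNs can be misled by small changes to a graph [24]. A certified defense proves that no perturbation below a given size changes the prediction. Li and Wang's AGNNCert [1], building on GNNCert [2], gives a deterministic certificate against simultaneous edge, node, and feature manipulation. Later work improves the classifier applied to the subgraphs [3] or treats poisoning [4], but still divides the graph by hashing. The divisions of [1] have three limitations.

1. The edge-centric division (AGNNCert-E) pays for every edge of a manipulated node. One injected node can exhaust its certificate.
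2. The node-centric division (AGNNCert-N) loses structure. In graph classification with $T$ subgraphs and a random hash, a given $k$-node pattern stays together with probability $T^{1-k}$.
3. Both hash node indices, so neither certificate covers an attacker who renames the nodes.

**Our work:** We let the division depend on the graph. CoverCert has three steps.

- **Step I: Cover the graph by clusters.** Each node starts as its own cluster, and clusters absorb neighboring clusters for $t$ rounds.
- **Step II: Vote on the clusters.** An arbitrary base classifier labels the resulting subgraphs, and a weighted vote is computed exactly.
- **Step III: Certify the vote.** We bound the vote weight that a perturbation can alter.

**Stable levels:** An attacker can influence a graph-dependent division. For instance, sparse graphs are usually organized by repeatedly peeling off nodes of low degree. One injected node adjacent to all others can change the peeling level of a constant fraction of the nodes. Our main technical result, Theorem 2, replaces peeling by a short sequence of convex programs. A manipulated node then changes only $n^{o(1)}$ levels on average.

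**Cluster-centric graph division:** The levels decide which clusters absorb which. The resulting subgraphs preserve local structure (Theorem 5) and are stable (Theorem 6). This yields the certificate (Theorem 7).

**Contributions:**

- We extend the main theorem of [1] (its Theorem 11) to a polynomial-time division that preserves neighborhoods and needs no trusted node indices.
- We show that its certified size is optimal up to $n^{o(1)}$ for all local pattern tasks on nowhere dense classes (Theorem 8). The same holds for all polynomial-size datasets of uniformly sparse graphs (Theorem 9).
- We prove that no choice of hash, subgraph count, or base classifier lets AGNNCert-N match these sizes (Theorem 10).
- We prove that on every other subgraph-closed class, vote counting over any task-independent division loses a polynomial factor (Theorem 11).

| Division | Vote weight altered per manipulated node | Always kept in one subgraph | Certified size for $k$-node star patterns in forests |
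|---|---|---|---|
| AGNNCert-E | grows with its degree | single edges | depends on attacker's degree |
| AGNNCert-N | $1$ | single nodes | at most $R^{1/k}$ in the worst case |
| CoverCert | $n^{o(1)}$ | $K$-hop neighborhoods | $R/n^{o(1)}$ |

*Table 1: Graph classification with classes $R$ manipulations apart. The last row assumes fixed $K$ and clean graphs from a nowhere dense class.*

## 2 Background and Problem Definition

### 2.1 Graphs and GNNs

A graph $G=(V,E,\mathbf X)$ is simple and undirected, with indexed nodes and node features $\mathbf X$. Subgraphs inherit indices and features. A $K$-layer message-passing GNN represents each node using its $K$-hop neighborhood. We treat the base classifier $f$ as a deterministic black box.

A graph is **$\alpha$-orientable** if its edges can be directed so that every out-degree is at most $\alpha$. Forests are 1-orientable and planar graphs are 3-orientable, whatever their maximum degree.

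Given a linear order on $V$, a node $v$ *weakly $r$-reaches* $u$ if $u$ is the least node on some $v$–$u$ path of length at most $r$. The **weak coloring number** $\operatorname{wcol}_r(G)$ is the least $w$ such that, in some order, each node weakly $r$-reaches at most $w$ nodes. It is at most $r+1$ for forests and $O(r^3)$ for planar graphs [11].

The $r$-subdivision of a graph places $r$ new nodes on each edge. A subgraph-closed class is **nowhere dense** if there is no $r\ge0$ for which it contains the $r$-subdivisions of all complete graphs. For such a class and fixed $r$, members with at most $n$ nodes have $\operatorname{wcol}_r\le n^{o(1)}$ [10]. Examples include graphs of bounded degree and graphs excluding a fixed minor.

### 2.2 Adversarial Attacks on GNNs

The attacker may inject or delete edges ($E_+,E_-$), inject or delete nodes with all their edges ($V_+,V_-$), and replace the features of nodes $V_r$. We measure the attack by the node distance
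$$\tau(G,G')=\min\{|Z|: G-Z=G'-Z\}.$$
Taking the manipulated nodes and one endpoint of each manipulated edge gives
$$\tau(G,G')\le \bar m:=|E_+|+|E_-|+|V_+|+|V_-|+|V_r|.$$

For node classification with target $v$, we require $v\notin Z$. Edges at $v$ may be manipulated and are charged to their other endpoints. The target itself must keep its features. This restriction is also needed in [1], since those features enter every subgraph.

### 2.3 Voting based Certified Defense

AGNNCert-N hashes the nodes into sets $V_1,\dots,V_T$. Its $i$-th vote is a function of $i$ and $G[V_i]$, or of $i$ and $G[V_i\cup\{v\}]$ for a target $v$. Let $y_a,y_b$ be the two leading labels, with $c_{y_a},c_{y_b}$ votes. Theorem 11 of [1] certifies the prediction when
$$\bar m\le \left\lfloor \frac{c_{y_a}-c_{y_b}-\mathbb I(y_a>y_b)}2\right\rfloor. \tag{1}$$
A large certificate therefore needs many subgraphs that each still reveal the label.

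### 2.4 Problem Statement

**Threat model:** The attacker knows $G$, $f$, and the entire defense. We fix $n\ge4$ such that clean graphs have at most $n/2$ nodes. The perturbed graph may have any size and density.

**Defense goal:** We want a deterministic, polynomial-time division that is chosen independently of the task. Its certificate must be valid for every base classifier. With a suitable base classifier, the certified size should approach the distance between the classes.

## 3 Our Voting-based Defense: CoverCert

### 3.1 Overview

The parameters are a number of rounds $t\ge0$, an integer sparsity bound $w\ge1$, and a fixed map $h$ from node indices to subgraph indices.

**Step I: cover the graph by clusters.** For each threshold vector $\theta\in[0,1)^t$, Section 3.3 assigns to every node $a$ a cluster $X_a\ni a$. The subgraphs are
$$G_i^\theta=G\Big[\bigcup_{h(a)=i}X_a\Big].$$
In *hashed mode*, $h$ takes values in $\{1,\dots,T\}$ and $f$ may read $i$. In *index-free mode*, $h$ is the identity, only indices of existing nodes vote, and $f$ is isomorphism invariant. For node classification, we cluster $G-v$ and add the marked target $v$ to the node set of each subgraph.

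**Step II: build the voting classifier.** We allow $f$ to abstain, and we allow fixed offsets $\beta_y$, which are zero by default. Put
$$c_y(G)=\beta_y+\mathbb E_\theta\sum_i\mathbb I\big(f(G_i^\theta)=y\big),\qquad \bar f(G)=\arg\max_y c_y(G),$$
where ties go to the smaller label. Here $\theta$ is uniform, but nothing is sampled. The expectation is a finite weighted sum that we compute exactly.

**Step III: derive the guarantee.** Let $\Delta(G,G')=\mathbb E_\theta\,|\{i:G_i^\theta\ne G_i'^{\,\theta}\}|$. The usual voting argument [1, 7] extends to weighted votes.

**Theorem 1 (Sufficient Condition).** *Let $y_a=\bar f(G)$. Suppose $2\Delta(G,G')\le c_{y_a}(G)-c_y(G)$ for all $y\neq y_a$, strictly when $y<y_a$. Then $\bar f(G')=y_a$.*

*Proof.* Every $c_y$ changes by at most $\Delta(G,G')$. ∎

### 3.2 Stable Levels

**Theorem 2 (Stable Levels).** *There are an integer*
$$\Lambda=\exp\big(O(\sqrt{\log n\,\log\log n})\big),\qquad \Lambda\ge100,$$
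*depending only on $n$, and a deterministic polynomial-time algorithm with the following properties. Given an integer $\alpha\ge1$ and an $\alpha$-orientable graph $H$ with at most $n$ nodes, it outputs integer levels $\lambda_H^\theta(u)$ for all nodes $u$ and all $\theta\in[0,1)$, such that:*

*(a) For every $\theta$, each node $v$ has at most $\alpha\Lambda/7$ neighbors $u$ with $\lambda_H^\theta(u)\ge\lambda_H^\theta(v)$.*

*(b) For every node set $Z$, using the same $\alpha$ on both graphs,*
$$\mathbb E_\theta\,\big|\{u\notin Z:\lambda_H^\theta(u)\ne\lambda_{H-Z}^\theta(u)\}\big|\le\Lambda|Z|/100.$$

*(c) The range $[0,1)$ splits into at most $n^2$ intervals, with rational endpoints, on which the levels are constant. The output commutes with renaming the nodes.*

*Proof.* See Appendix A. ∎

**Handling dense perturbed graphs:** An attack can destroy orientability. We restore it with the orientation relaxation of [15, 16], using a quadratic objective to make the solution canonical. Given any $H$ with at most $n$ nodes, minimize $\sum_u\xi_u^2$ over $\xi,o\ge0$ subject to
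$$\xi_u+\xi_v+o_{uv}+o_{vu}\ge1\quad(uv\in E(H)),\qquad \sum_{v\sim u}o_{uv}\le\alpha\quad(u\in V(H)).$$
The optimal $\xi$ is unique, and convex quadratic programs are exactly solvable in polynomial time [17]. Let $Y=\{u:\xi_u\ge1/3\}$. Every edge of $H-Y$ has a direction with $o_{uv}>1/6$, so $H-Y$ is $6\alpha$-orientable.

Apply Theorem 2 to $H-Y$ with parameter $6\alpha$. For $a\in Y$, let $\operatorname{Out}(a)=\{a\}$. For $a\notin Y$, let $\operatorname{Out}(a)$ consist of $a$ and its neighbors in $H-Y$ of equal or higher level. Put $\operatorname{In}(b)=\{a:b\in\operatorname{Out}(a)\}$.

**Lemma 3.** *Always $|\operatorname{Out}(a)|\le\alpha\Lambda$. Suppose $H$ is $\alpha$-orientable. Then $Y=\emptyset$. If also $H'$ has at most $n$ nodes and $H-Z=H'-Z$, there is a set $Z^+(\theta)\supseteq Z$ with*
$$\mathbb E_\theta|Z^+|\le\alpha\Lambda^2|Z|$$
*such that, for each node $b\notin Z^+$, the set $\operatorname{In}(b)$ is the same in both graphs and avoids $Z$.*

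*Proof.* Theorem 2(a) gives $|\operatorname{Out}(a)|\le1+6\alpha\Lambda/7\le\alpha\Lambda$. If $H$ is $\alpha$-orientable, then $\xi=0$ is feasible for $H$. The indicator of $Z$ is feasible for $H'$, so its deleted set $Y'$ has at most $9|Z|$ nodes.

The graph $H^\circ=H-(Z\cup Y')$ is an induced subgraph of both $H$ and $H'-Y'$. Let $Z^*$ consist of $Z\cup Y'$ and all nodes whose level in $H^\circ$ differs from their level in either of those two graphs. Two applications of Theorem 2(b) give
$$\mathbb E|Z^*|\le10|Z|+11\Lambda|Z|/100\le\Lambda|Z|/2.$$

Let $Z^+$ be the union of the sets $\operatorname{Out}(a)$, in both graphs, over $a\in Z^*$. Then $Z^*\subseteq Z^+$ and $|Z^+|\le2\alpha\Lambda|Z^*|$. For $b\notin Z^+$, the set $\operatorname{In}(b)$ avoids $Z^*$ in both graphs. Outside $Z^*$, the graphs have the same adjacencies and levels, so the two sets agree. ∎

### 3.3 Cluster-Centric Graph Division

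**Generating the clusters:** Define
$$D_j=(w\Lambda)^{2^j-1},\qquad \alpha_j=wD_j,\qquad s_t=D_t\Lambda^t.$$
Then $D_{j+1}=\alpha_j\Lambda D_j$ and $s_t=\prod_{j<t}\alpha_j\Lambda^2$.

Start with $X_a^0=\{a\}$. In round $j=0,\dots,t-1$:

1. Form the *contact graph* $H_j$ on $V$. Distinct nodes $a,b$ are adjacent if $X_a^j$ and $X_b^j$ intersect or are joined by an edge of $G$.
2. Apply Section 3.2 to $H_j$ with parameter $\alpha_j$ and threshold $\theta_j$.
3. Set $X_b^{j+1}=\bigcup_{a\in\operatorname{In}(b)}X_a^j$.

The final clusters are $X_a=X_a^t$. If $t\ge1$ and the graph to be clustered has more than $n$ nodes, we produce no clusters.

Call $G$ **admissible** if every $H_j$ is $\alpha_j$-orientable for every $\theta$. For $t=0$ all graphs are admissible. For $t=1$ the condition says that $G$ is $w$-orientable.

**Theorem 4.** *If $\operatorname{wcol}_{3^t}(G)\le w$, then $G$ is admissible.*

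*Proof.* Two facts hold by induction on $j$.

- Each node lies in at most $D_j$ clusters of round $j$. Indeed, each cluster is absorbed by at most $\alpha_j\Lambda$ clusters.
- Each node of $X_a^j$ is within distance $r_j=(3^j-1)/2$ of $a$ in $G[X_a^j]$. Indeed, a round increases this radius to at most $r_j+1+2r_j$.

Fix an order witnessing the hypothesis, and let $\mu(a)$ be the least node of $X_a^j$. Direct each edge of $H_j$ as $a\to b$ with $\mu(b)\le\mu(a)$. Inside $X_a^j\cup X_b^j$ there is a path from $\mu(a)$ to $\mu(b)$ of length at most $4r_j+1\le3^t$, and $\mu(b)$ is its least node. So for a given $a$ there are at most $w$ choices of $\mu(b)$. Each lies in at most $D_j$ clusters, so $a$ has out-degree at most $wD_j$. ∎

**Theorem 5 (Preserved Structure).** *Let $t\ge1$ and let $G$ be admissible. Suppose $S$ is the node set of a path with at most $2^t$ nodes, or $G[S]$ is connected with radius at most $2^{t-1}-1$. Then for every $\theta$ there is an $a\in S$ with $S\subseteq X_a$.*

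*Proof.* By admissibility, no node is deleted in any round. Hence in any clique of $H_j$, a member of highest level absorbs the clusters of all members.

We show that a path with at most $2^j$ nodes lies in $X_a^j$ for some $a$ on the path. This is clear for a single node. Split any other path with at most $2^{j+1}$ nodes into two paths with at most $2^j$ nodes each. The two nodes supplied by induction are adjacent in $H_j$, so one absorbs the cluster of the other.

Now let $c$ be a center of $G[S]$. Each $u\in S$ is joined to $c$ within $S$ by a path with at most $2^{t-1}$ nodes. That path lies in $X^{t-1}_{a_u}$ for some $a_u\in S$. All these clusters contain $c$, so the nodes $a_u$ form a clique of $H_{t-1}$. One of them absorbs all of $S$. ∎

Thus one round preserves every edge, and three rounds preserve every 3-hop neighborhood, whatever its size.

**Bounding the number of different subgraphs:**

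**Theorem 6 (Stability under Arbitrary Perturbation).** *If the clean graph $G$ is admissible, then every graph $G'$ satisfies $\Delta(G,G')\le s_t\,\tau(G,G')$.*

*Proof.* If $G'$ is too large to be clustered, at most $n/2\le\tau(G,G')$ subgraphs differ. Otherwise, choose $Z$ of size $\tau(G,G')$ with $G-Z=G'-Z$.

We construct sets $Z_j$, depending only on $\theta_0,\dots,\theta_{j-1}$, with the following invariant: every node $a\notin Z_j$ belongs to both graphs and has the same cluster $X_a^j$ in both, and this cluster avoids $Z$.

Take $Z_0=Z$. The invariant implies $H_j-Z_j=H_j'-Z_j$. Lemma 3 then gives a set $Z_{j+1}=Z_j^+$ that preserves the invariant. Since $\theta_j$ is independent of the earlier thresholds,
$$\mathbb E|Z_{j+1}|\le\alpha_j\Lambda^2\,\mathbb E|Z_j|.$$
Hence $\mathbb E|Z_t|\le s_t|Z|$. For $i\notin h(Z_t)$, the two $i$-th subgraphs are induced on the same node set, which avoids $Z$. They are therefore equal. Adding a target $v\notin Z$ does not affect this conclusion. ∎

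**Deriving the robustness guarantee:**

**Theorem 7 (Certified Robustness with Cluster-Centric Subgraphs).** *Let $f$ be any base classifier. Let the clean graph $G$ be admissible, or let $G-v$ be admissible for a target $v$. Put $y_a=\bar f(G)$, and let $M$ be the largest integer such that*
$$2s_tM\le c_{y_a}(G)-c_y(G)\quad\text{for all }y\ne y_a,\ \text{strictly when }y<y_a.$$
*Then $\bar f(G')=y_a$ for every $G'$ with $\tau(G,G')\le M$. In index-free mode, the same holds after any renaming of the nodes of $G'$.*

*For fixed $t$, computing the prediction, computing $M$, and testing admissibility take polynomial time and polynomially many calls to $f$.*

*Proof.* The guarantee follows from Theorems 1 and 6. Every step of the clustering commutes with renaming, so index-free votes are isomorphism invariant. By Theorem 2(c), $[0,1)^t$ splits into at most $n^{2t}$ rational boxes on which all clusters are constant. We enumerate the boxes and weight their votes by volume. Orientability of each contact graph is a maximum-flow test. ∎

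*Remark:*

- For $t=0$, we have $s_0=1$ and no condition on $G$. Hashed mode with zero offsets gives (1), with $\tau$ in place of $\bar m$.
- For $t=1$, every edge is kept, as in AGNNCert-E. A manipulated node costs $w\Lambda^2$, independently of its degree.
- For fixed $t$ and a nowhere dense class, Theorem 4 allows $w=n^{o(1)}$, so $s_t=n^{o(1)}$. For planar graphs, $s_t=\exp(O_t(\sqrt{\log n\log\log n}))$.

## 4 Theoretical Evaluation

We now compare the certified sizes attainable with correct predictions in graph classification.

### 4.1 CoverCert against Arbitrary Perturbation

A **pattern task** is given by a family of connected graphs with features, called *patterns*. Each has radius at most $K$, but their number and sizes are unrestricted. A graph has label 0 if it contains no induced copy of a pattern. It has label 1 if at least $R$ nodes must be deleted to destroy all such copies. Other graphs are unlabeled.

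No classifier tolerates $M\ge R/2$ manipulations on all labeled graphs of a subgraph-closed class in which label 1 occurs. To see this, take a graph with label 1 and delete a minimum destroying set one node at a time. The last $R$ deletions lead from label 1 to label 0, and some intermediate graph is within distance $M$ of both ends.

**Theorem 8 (Pattern Tasks).** *Let $t=1+\lceil\log_2(K+1)\rceil$. For every pattern task, there are a base classifier and offsets with which index-free CoverCert correctly classifies every admissible labeled graph and certifies all perturbations with $\tau<R/(4s_t)$. For fixed $K$ and a nowhere dense class, this bound is $R/n^{o(1)}$.*

*Proof.* Let $f$ output 1 if its input contains an induced pattern, and abstain otherwise. Set $\beta_0=R/2$ and $\beta_1=0$. A graph with label 0 has $c_1=0$.

Consider a graph with label 1 and any $\theta$. By Theorem 5, every copy of a pattern contains a node whose cluster votes 1. Deleting all nodes whose clusters vote 1 therefore destroys every copy, so there are at least $R$ such nodes. Thus $c_1\ge R$. In both cases the correct label leads by at least $R/2$, and Theorem 7 applies. ∎

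The next result assumes nothing about how the labels arise.

**Theorem 9 (Arbitrary Datasets).** *Take $N$ labeled, $w$-orientable clean graphs such that graphs with different labels have node distance at least $R$. Suppose $T=\lfloor R/(3\ln(Nn^2))\rfloor\ge1$. For $t=1$ and zero offsets, there are $h$ and $f$ with which hashed CoverCert correctly classifies all $N$ graphs and certifies all perturbations with $\tau<T/(2w\Lambda^2)$.*

*Proof.* We may assume two labels occur, so $T\le R\le n$. Each graph has at most $n^2$ clusterings. Fix two graphs with different labels and one clustering of each.

Let $Y$ contain each node whose presence or features differ between the graphs. For each edge present in only one graph, add an endpoint whose cluster contains that edge in that graph; Theorem 5 provides one. The graphs agree after deleting $Y$, so $|Y|\ge R$. Their $i$-th subgraphs differ whenever $i\in h(Y)$.

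For a uniformly random $h$, we have $\Pr[i\notin h(Y)]\le e^{-R/T}$. Since $T(Nn^2)^2e^{-R/T}<1$, some $h$ separates all such pairs at every index. A lookup table $f$ then makes all $T$ votes correct for every $\theta$. Apply Theorem 7. ∎

### 4.2 Comparing CoverCert with AGNNCert

An **oblivious vote** on a fixed node set has finitely many voters $i$, with weights $\mu_i>0$ and node sets $V_i$ chosen independently of the edges and features. Voter $i$ applies an arbitrary function to $G[V_i]$. Offsets and abstentions are allowed. This includes AGNNCert-N, overlapping versions in the style of [8], and exactly evaluated random node ablation in the style of [9].

We grant such a vote its strongest black-box certificate. It *certifies $M$* if, for every set $Z$ of at most $M$ nodes, the prediction survives arbitrary changes to the votes with $V_i\cap Z\ne\emptyset$. Any size certified by (1) is certified in this sense.

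**Theorem 10 (Limits of Oblivious Votes).** *Suppose an oblivious vote is correct and certifies $M$ on all labeled graphs of one of the following problems.*

*(a) The graphs are disjoint unions of $R$ stars with $k\ge2$ nodes each, and every node has a one-bit feature. The patterns are the $k$-node stars with odd bit sum. Then $M\le R^{1/k}$.*

*(b) The empty graph on $2R$ nodes has label 0. The $2R-1$ perfect matchings of a 1-factorization of the complete graph have label 1. All features are equal. Then $M\le\sqrt R$.*

*Proof.* Assume $M\ge1$. Let $\varphi_i(G)$ be $1$, $-1$, or $0$ according as voter $i$ votes 1, votes 0, or abstains. Let $p_i$ be the fraction of nodes in $V_i$.

In (a), partition the nodes into stars uniformly at random. Form $G^+$ by drawing uniform bits conditioned on every star being odd, and $G^-$ by conditioning on every star being even. Unless $V_i$ contains an entire star, the bits seen by voter $i$ are uniform in both cases. Hence
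$$\delta_i:=\mathbb E\varphi_i(G^+)-\mathbb E\varphi_i(G^-)\le2\min(1,Rp_i^k)\le2R^{1/k}p_i. \tag{2}$$
In (b), let $G^+$ be a uniform matching from the factorization and $G^-$ the empty graph. The expected number of edges of $G^+$ inside $V_i$ is at most $Rp_i^2$, so (2) holds with $k=2$.

Let $Z$ consist of $M$ independent uniform nodes. It meets $V_i$ with probability $u_i=1-(1-p_i)^M$. Certification requires
$$\pm(c_1-c_0)(G^\pm)\ge\sum_{i:V_i\cap Z\ne\emptyset}\mu_i\big(1\pm\varphi_i(G^\pm)\big).$$
Taking expectations and adding the two inequalities gives
$$\sum_i\mu_i\big[\delta_i(1-u_i)-2u_i\big]\ge0.$$
Terms with $p_i=0$ vanish, and some $p_i$ is positive because the classifier is not constant. So some voter with $p_i>0$ has a nonnegative term. For this voter $u_i<1$, and
$$Mp_i\le(1-p_i)^{-M}-1=\frac{u_i}{1-u_i}\le\frac{\delta_i}2\le R^{1/k}p_i.\qquad∎$$

Both problems consist of forests, and CoverCert certifies $R/n^{o(1)}$ on each. In (a), the patterns have radius 1 for every $k$, so we may take $k=\lfloor\log_2R\rfloor+1$ and $n=2kR$. Then **AGNNCert-N can guarantee at most one manipulation, while CoverCert guarantees $n^{1-o(1)}$.**

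### 4.3 Necessity of Sparsity

A **general division** has finitely many weighted voters, each receiving an arbitrary function of the graph as its *view*. It is *$s$-stable*, for $s>0$, if changing one node's features changes the views of voters of total weight at most $s$. Vote counting certifies $M$ only if $|c_1-c_0|\ge2sM$. The division is fixed before the task, while the base classifiers and offsets may depend on the task.

**Theorem 11.** *Let $\mathcal C$ be subgraph-closed and not nowhere dense. There is a $K$ such that, for every $R$ and every general division that is $s$-stable on $\mathcal C$, some pattern task has the following property. For any base classifiers and offsets, some labeled graph of $\mathcal C$ with $O_{\mathcal C}(R^2)$ nodes is misclassified or has vote-counting certificate $O(\sqrt R)$.*

*Proof.* See Appendix B. ∎

By Theorems 8 and 11, a subgraph-closed class admits vote-counting certificates of size $R/n^{o(1)}$ for all pattern tasks of every fixed radius exactly when it is nowhere dense.

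## 5 Discussions and Limitations

**Size of the constants:** The factor $\Lambda$ is far too large to improve on (1) at benchmark scale. The gains are asymptotic, and they are polynomial when $R\ge n^{\Omega(1)}$. We do not know whether $\Lambda$ can be made polylogarithmic.

**Base classifiers:** Theorem 7 holds for every GNN and for both classification tasks. Theorems 8 and 9 concern graph classification and use an exact pattern detector and a lookup table, respectively. They do not show that training finds these classifiers. The lower bounds grant the competing divisions equally unrestricted classifiers.

## 6 Related Work

**Certified defenses for GNNs:** Randomized smoothing gives probabilistic certificates [5, 6]. Schuchardt et al. [23] obtain certificates that respect graph isomorphism from equivariant models. The closest work to ours is [1, 2], whose divide-and-vote framework we use. AuditVotes [3] repairs subgraphs and filters votes. Gosch et al. [4] document the loss of structure under partitioning and address it, for poisoning, with synthetic edges.

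**Sparse graphs:** Levels with few higher neighbors are standard [13]. Our merging rounds are modeled on transitive fraternal augmentations [10], and nowhere dense classes are known to have neighborhood covers of small overlap [12]. Our contribution is to make such covers stable under arbitrary node manipulation.

**Stable graph algorithms:** Node differential privacy uses the same distance, with projections and Lipschitz extensions built around a degree bound [20, 21, 22]. The linear programs of [21] give a stable count for a specified constant-size pattern. Our division is independent of the patterns and allows them to have any size. Regularization followed by threshold rounding is used in [14] for changes in edge weights. Our analysis uses sparsity to obtain a dimension-free bound in $\ell_p$ with $p$ close to 1, which avoids the $\sqrt n$ loss of passing from $\ell_2$ to $\ell_1$.

## 7 Conclusion

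CoverCert extends deterministic voting certificates to a graph-dependent division that preserves whole neighborhoods. For local pattern tasks on nowhere dense classes, it certifies the optimal perturbation size up to a factor $n^{o(1)}$. Oblivious divisions cannot do so even on forests.

## Appendix A: Proof of Theorem 2

We construct vectors $z^0,\dots,z^L$, where $z^j$ is a soft indicator of the nodes promoted at stage $j$. Each stage promotes few nodes. Every node it leaves behind has few neighbors that were promoted at the previous stage and are now also left behind.

### A.1 The convex program

Let $q=\lceil\log_2n\rceil$, $\eta=2^{-q}\le1/n$, and $\kappa=1620q^2$. Let $L\ge2$ be the least integer with $\kappa^{(L-1)^2}\ge n$. Put
$$B=\kappa^L,\qquad \Lambda=B^2,\qquad d=\alpha B,\qquad p=\frac L{L-1}.$$
Then $\log\Lambda=O(\sqrt{\log n\log\log n})$, $L\le n-1$, and $n^{1/L}\le B/\kappa$.

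Let $\rho(e)$ equal $0$ for $e\le0$, $3e^2-2e^3$ on $[0,1]$, and $1$ for $e\ge1$. This function is $C^1$, with $0\le\rho'\le3/2$. Define
$$\sigma=\rho^q,\qquad \psi(e)=\int_0^e\sigma,\qquad \Phi(\ell)=d\,\psi(\ell/d-1).$$
Both $\psi$ and $\Phi$ are $C^2$, convex, and nondecreasing. Moreover $0\le\Phi'\le1$, with $\Phi'(\ell)=0$ for $\ell\le d$ and $\Phi'(\ell)=1$ for $\ell\ge2d$. We will use
$$\sigma'\le3q(\sigma+\eta),\qquad \sigma\le3q(\psi+\eta). \tag{3}$$
The first inequality follows from $\sigma'\le\frac32q\rho^{q-1}$ by treating $\rho\ge1/2$ and $\rho<1/2$ separately. For $e>0$, the second follows by integrating the first over $[0,\min(e,1)]$.

Write $V=V(H)$. For $z,y\in[0,8]^V$ and ordered adjacent pairs $(u,v)$, set
$$e_{uv}=z_u-x_u-x_v,\qquad \ell_v=\sum_{u\sim v}\psi(e_{uv}).$$
Let $x(z,y)$ minimize, over $x\in\mathbb R^V$, the function
$$\frac d2\|x-y\|_2^2+\sum_v\Phi(\ell_v).$$
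It is $C^2$ and strongly convex in $x$. The minimizer is therefore unique, and it is $C^1$ in $(z,y)$ by the implicit function theorem.

Write $\sigma_{uv}=\sigma(e_{uv})$ and $g_{uv}=\Phi'(\ell_v)\sigma_{uv}\in[0,1]$. The minimizer is characterized by
$$d(x_a-y_a)=\sum_{v\sim a}(g_{av}+g_{va})\qquad(a\in V). \tag{4}$$
In particular $x\ge y\ge0$. If $x_a>8$, every term on the right vanishes, which contradicts $y_a\le8$. Thus
$$y\le x\le8. \tag{5}$$

### A.2 Stability of one stage

All matrices below are indexed by $V\times V$. Quantities defined on adjacent pairs are extended by zero.

**Lemma 12.** *Suppose a matrix $W$ is supported on adjacent pairs of an $\alpha$-orientable graph, and every row and column has squared Euclidean norm at most $\gamma$. Then $\|W\|_{2\to2}\le2\sqrt{\alpha\gamma}$.*

*Proof.* The orientation splits $W$ into $W_1+W_2$, where $W_1$ has at most $\alpha$ nonzero entries per row and $W_2$ has at most $\alpha$ per column. By Cauchy–Schwarz, $\|W_1x\|_2^2\le\alpha\sum_{u,v}W_{uv}^2x_v^2\le\alpha\gamma\|x\|_2^2$. The same argument applies to $W_2^\top$. ∎

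**Lemma 13.** *For all $z,y,z',y'\in[0,8]^V$,*
$$\|x(z,y)-x(z',y')\|_p\le\tfrac83\|z-z'\|_p+2\|y-y'\|_p.$$

*Proof.* Move along the segment between the two parameter pairs, and write dots for derivatives. At the current minimizer, abbreviate $\Phi'_v=\Phi'(\ell_v)$ and $\Phi''_v=\Phi''(\ell_v)$, and define
$$S_v=\sum_u\sigma_{uv},\qquad A_{uv}=\Phi'_v\,\sigma'(e_{uv}),\qquad P_{uv}=A_{uv}+\Phi''_v\sigma_{uv}S_v,$$
$$N_{uv}=\sigma_{uv}\sqrt{\Phi''_v},\qquad Q=NN^\top.$$
Let $E_1$ be the diagonal matrix of row sums of $A$, and $E_2$ the diagonal matrix of column sums of $P$. All these matrices are entrywise nonnegative.

*Differentiating the optimality condition.* We have
$$\dot g_{uv}=A_{uv}\dot e_{uv}+\Phi''_v\sigma_{uv}\sum_{u'}\sigma_{u'v}\dot e_{u'v},\qquad \dot e_{uv}=(\dot z-\dot x)_u-\dot x_v.$$
Summing over either index gives
$$\sum_v\dot g_{av}=\big[(E_1+Q)(\dot z-\dot x)-P\dot x\big]_a,\qquad \sum_u\dot g_{ua}=\big[P^\top(\dot z-\dot x)-E_2\dot x\big]_a.$$
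With the diagonal matrix $\Gamma=dI+E_1+E_2$, equation (4) yields
$$\Gamma\dot x=d\,\dot y+(E_1+Q+P^\top)\dot z-(Q+P+P^\top)\dot x. \tag{6}$$

*Entrywise bounds.* Put $F_{uv}=g_{uv}+\eta$ on adjacent pairs. Its entries are at most 2. By (4) and (5), its row and column sums are at most $8d+n\eta\le9d$. The first inequality of (3) gives
$$A_{uv}\le3qF_{uv},\qquad N_{uv}^2\le\Phi''_v\sigma_{uv}\le\frac{3q}dF_{uv}.$$
If $\Phi''_v\ne0$, then $\ell_v<2d$, and the second inequality of (3) gives $S_v\le3q(2d+n\eta)\le9qd$. Consequently $P_{uv}\le30q^2F_{uv}$.

*Bounds in $\ell_1$ and $\ell_2$.* The row and column sums of $P$ are at most $270q^2d$. The matrix $Q$ is symmetric, and its $u$-th row sum is $\sum_v\Phi''_v\sigma_{uv}S_v\le\sum_vP_{uv}$. Lemma 12 gives
$$\|P\|_{2\to2}\le60q^2\sqrt{18\alpha d},\qquad \|Q\|_{2\to2}=\|N\|_{2\to2}^2\le108\alpha q.$$
Since $\alpha=d/B$, each $W\in\{P,P^\top,Q\}$ satisfies
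$$\|W\|_{1\to1}\le270q^2d,\qquad \|W\|_{2\to2}\le270q^2d\,B^{-1/2}.$$

*Interpolation.* As $1/p=1-1/L$, the Riesz–Thorin theorem gives
$$\|W\|_{p\to p}\le\|W\|_{1\to1}^{1-2/L}\,\|W\|_{2\to2}^{2/L}\le270q^2d\,B^{-1/L}=d/6.$$
The diagonal matrices $d\,\Gamma^{-1}$ and $\Gamma^{-1}E_1$ have entries in $[0,1]$. Hence (6) implies
$$\|\dot x\|_p\le\|\dot y\|_p+\tfrac43\|\dot z\|_p+\tfrac12\|\dot x\|_p.$$
Rearrange and integrate along the segment. ∎

### A.3 The levels

Define, coordinatewise,
$$z^0=8\cdot\mathbf 1,\qquad z^{j+1}=8\rho\big(x(z^j,0)-1\big).$$

**The process ends with $z^L=0$.** Consider one stage. Let $S$ be the support of $z^j$, and let $U=\{v:\ell_v>d\}$. Let $m$ count the ordered adjacent pairs in $S\times U$.

We have $\psi(e_{uv})\le8$, and $\psi(e_{uv})=0$ for $u\notin S$. So every $v\in U$ has more than $d/8$ neighbors in $S$, and $|U|\le8m/d$. Orientability gives
$$m\le\alpha|S|+\alpha|U|\le\alpha|S|+m/2.$$
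Only these $m$ pairs can have $g_{uv}>0$. Summing (4) gives $d\sum_ax_a\le2m\le4\alpha|S|$. The support of $z^{j+1}$ is $\{a:x_a>1\}$, which therefore has size at most $4|S|/B$. Finally, $(B/4)^L>\kappa^{L(L-1)}\ge n$, so $z^L=0$.

**Definition of the levels.** We compute rational vectors $\hat z^j$ with $\hat z^0=z^0$ and $\|\hat z^j-z^j\|_\infty\le1/(2nL)$, as described in the proof of (c). Set
$$\lambda_H^\theta(u)=\max\{j\le L:\hat z^j_u>6.5+\theta\}.$$
All levels lie in $\{0,\dots,L-1\}$.

**Proof of (a).** Fix $v$ and $j$ with $\lambda_H^\theta(v)\le j<L$, and put $x=x(z^j,0)$. Since $z_v^{j+1}<8$, we have $x_v<2$. A neighbor $u$ of level $j$ likewise has $x_u<2$, and it has $z_u^j>6$. Thus $e_{uv}>2$, so $\sigma_{uv}=1$ and $\psi(e_{uv})>1$.

If $\ell_v<2d$, there are fewer than $2d$ such neighbors. Otherwise each has $g_{uv}=1$, and (4) bounds their number by $dx_v<2d$. Summing over $j$ gives at most $2\alpha BL\le\alpha\Lambda/7$ neighbors.

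**Proof of (b).** Assume $Z\ne\emptyset$. We simulate the deletion of $Z$ by taking $y=8\cdot\mathbf 1_Z$. Define
$$\tilde z^0=z^0,\qquad \tilde z^{j+1}=8\rho\big(x(\tilde z^j,y)-1\big).$$
By (5), each of these minimizers equals 8 on $Z$. Every pair meeting $Z$ then has $e_{uv}\le0$ and contributes nothing. So (4), restricted to $V\setminus Z$, is the optimality condition for $H-Z$. By induction, $\tilde z^j$ restricted to $V\setminus Z$ is the exact vector for $H-Z$.

The function $8\rho$ is 12-Lipschitz and $\|y\|_p\le8|Z|$. Lemma 13 gives
$$\|z^{j+1}-\tilde z^{j+1}\|_p\le32\|z^j-\tilde z^j\|_p+192|Z|.$$
Solving this recurrence and using $\|\cdot\|_1\le n^{1/L}\|\cdot\|_p$, we obtain
$$\sum_{j=1}^L\|z^j-\tilde z^j\|_1\le7\cdot32^L\,n^{1/L}|Z|\le\frac{7B^2}\kappa|Z|\le\frac{\Lambda|Z|}{200}.$$
Passing to the computed vectors of $H$ and $H-Z$ adds at most 1 to this sum over $V\setminus Z$.

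A node's level differs only if $6.5+\theta$ separates its two computed values for some $j$. For each $j$, this has probability at most the difference of those values. The expected number of differing levels is thus at most $\Lambda|Z|/200+1\le\Lambda|Z|/100$.

**Proof of (c).** At every $x$, the Hessian of the objective is $dI$ plus a positive semidefinite matrix with entries $O(qn^2)$. Its condition number is therefore polynomial in $n$. Gradient descent from 0, with a step size depending only on $n$ and $d$, contracts the Euclidean error by a factor $1-1/\operatorname{poly}(n)$ per step.

All functions involved are piecewise polynomial with rational coefficients and degree $O(q)$. We evaluate each step exactly and round each coordinate to a fixed, sufficiently fine inverse-polynomial grid. A fixed polynomial number of steps achieves any prescribed inverse-polynomial coordinate error $\varepsilon$.

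Let $\hat z^{j+1}=8\rho(\hat x-1)\in[0,8]^V$, where $\hat x$ is this approximation to $x(\hat z^j,0)$. By Lemma 13,
$$\|\hat z^{j+1}-z^{j+1}\|_p\le32\|\hat z^j-z^j\|_p+12n\varepsilon.$$
Since $32^L\le\operatorname{poly}(n)$, an inverse-polynomial $\varepsilon$ gives the required accuracy. Exact gradient steps and coordinatewise rounding commute with renaming. The levels change only when $6.5+\theta$ crosses one of at most $nL$ rational values, which gives at most $nL+1\le n^2$ intervals. ∎

## Appendix B: Proof of Theorem 11

Put $N=4R$. For a sequence $\pi$ of $R$ disjoint pairs in $\{1,\dots,N\}$ and $x\in\{0,1\}^N$, let $\pi(x)=(x_u\oplus x_v)_{uv\in\pi}$. For nonempty $A\subseteq\{0,1\}^N$, let $\nu_A=|A|/2^N$, and let $p_{A,\pi}$ be the law of $\pi(x)$ for uniform $x\in A$. Let $U$ be the uniform law on $\{0,1\}^R$. We use two published results.

- **Hidden matching** [18, Theorem 1 of the arXiv version, with $\alpha=1/4$]. There is an absolute constant $C$ such that, for uniform $\pi$ and $\nu_A\le1/2$,
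$$\mathbb E_\pi\|p_{A,\pi}-U\|_1\le C\log_2(1/\nu_A)/\sqrt N.$$
- **Edge isoperimetry** [19]. At least $|A|\log_2(1/\nu_A)$ edges of the Boolean cube leave $A$.

For some $r$, the class $\mathcal C$ contains the $r$-subdivision of every complete graph. Let $G_x$ be the $r$-subdivision of the complete graph on $N$ nodes, where original node $u$ has feature $(u,x_u)$ and the subdividing nodes have a fixed blank feature.

Each $\pi$ and $z\in\{0,1\}^R$ define a task with $K=r+1$. Its patterns are the subdivided edges $uv\in\pi$ whose endpoint bits have parity different from $z_{uv}$. The graph $G_x$ has label 0 if $z=\pi(x)$. It has label 1 if $z$ is the bitwise complement of $\pi(x)$, since it then contains $R$ disjoint induced patterns.

Suppose every such task has base classifiers and offsets that are correct and certify $M$ on these graphs. Draw $x$ and $\pi$ uniformly, and compare the two choices of $z$. The expectation of $c_1-c_0$ must differ between them by at least $4sM$. The pair $(\pi,z)$ is uniform under both choices, so the offsets cancel.

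A voter's view partitions the cube into cells $A$, independently of the task. Its contribution to this difference, per unit weight, is at most
$$2\sum_A\nu_A\,\mathbb E_\pi\|p_{A,\pi}-U\|_1.$$
At most one cell has $\nu_A>1/2$. Because $\sum_A\nu_A(p_{A,\pi}-U)=0$, that cell's term is at most the sum of the others. The two cited results now bound the contribution by
$$\frac{4C}{\sqrt N}\sum_A\nu_A\log_2\frac1{\nu_A}\le\frac{4C}{\sqrt N}\sum_{u=1}^N\Pr_x[\text{flipping }x_u\text{ changes the view}].$$
Summing over the voters and using $s$-stability gives $4sM\le4Cs\sqrt N$. Hence $M\le2C\sqrt R$. ∎
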